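# Sensor placement with a bounded observability index on self-damped trees: NP-completeness and a randomized approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek the fewest dedicated sensors for which a structured linear system has structural observability index at most $\ell$. Any state may be measured, and $\ell$ is part of the input. Dey, Balachandran and Chatterjee solved this problem in linear time on trees that have a self-loop at every state and all edges directed towards a root. We study trees whose edges may point either way, or both ways.

(i) With a self-loop at every state, the problem is NP-complete on oriented trees and on bidirectional trees, but it has a randomized polynomial-time approximation scheme. Partitioning such a tree into one subtree per sensor requires at most $2\,\mathrm{opt}-1$ sensors, and this bound is sharp.

(ii) Without self-loops, the problem is APX-hard on oriented trees. On trees with any pattern of self-loops it has a randomized $(2+\varepsilon)$-approximation.

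## 1. Introduction

The observability index of a discrete-time linear system is the number of consecutive output samples needed to recover the initial state. Its structural version is the value taken for almost all parameters compatible with a given network. Dey, Balachandran and Chatterjee [DBC17] studied how few sensors keep this index below a prescribed bound. They gave a linear-time algorithm for trees that are *self-damped* (every state has a self-loop) and directed towards a root.

In such a tree, information about a state has only one route to the sensors. This fails in a radial power grid or a branching pipe system, where neighbours influence each other. We therefore ask:

> *Sensor placement on trees:* Does the problem remain tractable when the network is still a tree, but its edges have arbitrary directions? What role do the self-loops play?

The cactus criterion used in [DBC17] predicts that bidirectional self-damped trees are also solvable in linear time, by tree partitioning. The true answer is different. For self-damped trees, with $\ell$ in the input and every state available for measurement, we prove the following.

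- The problem is NP-complete, both when all edges are one-way and when all are two-way (Theorem 4.1).
- For each fixed $\varepsilon>0$, a randomized polynomial-time algorithm finds a placement within a factor $1+\varepsilon$ of the optimum (Theorem 5.1(a)). The bound $\ell$ is met exactly, and degrees are unrestricted.
- If $r$ sensors suffice, tree partitioning uses at most $2r-1$, and it can need that many (Theorem 5.5).

The self-loops are what make an approximation scheme possible.

- On oriented trees without self-loops the problem is APX-hard (Theorem 4.2). A randomized $(2+\varepsilon)$-approximation exists on all trees (Theorem 5.1(b)).

The main tool is an exact description of how several branches of a self-damped tree can share one sensor. They behave like jobs with deadlines on a single machine.

Earlier work is discussed in §2, and §3 develops the tools. Hardness is proved in §4, the algorithms are given in §5, and §6 lists what remains open.

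## 2. Related work

Structural controllability and observability originate with Lin [Lin74]. Spanning forests give upper bounds on the structural index [SH13]. Pequito et al. [PPBP17] asserted that partitions into cacti determine it exactly, and [DBC17] builds on that assertion. Zhang et al. showed that such a partition is not necessary, even for self-damped systems; see the account in [HCZ26], where their work is reference 12. The tree algorithm of [DBC17] is unaffected (Remark 3.4).

The closest result is due to Han, Cheng and Zhang [HCZ26]. Working directly with ranks, they prove that the dual problem of dedicated input selection is NP-hard for every fixed $\ell\ge3$, and also when $\ell$ is proportional to the number of states. This holds for self-damped digraphs that are otherwise acyclic. Theorem 4.1 narrows the class from acyclic digraphs to oriented trees, with $\ell$ in the input. We know of no earlier hardness result or approximation scheme for this problem on trees.

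Several ingredients are classical.

- Lemma 3.3 is a cut version of the rank bound given by linkings in the time-expanded graph [Pol90]. That bound need not be attained at short horizons [Pol92], so sufficiency requires a separate argument.
- That argument, in Theorem 3.5, reduces to the fact that Pólya's condition makes Birkhoff interpolation solvable at generic nodes [LJR83]. We include a short proof based on [GV85].
- Cutting a tree from the leaves upwards follows Kundu and Misra [KM77].
- Lemma 5.3 uses basic solutions of linear programs as in [FC84], and a rounding in the spirit of linear grouping [FL81].

## 3. Preliminaries

We write $[n]=\{1,\dots,n\}$ and $a^+=\max\{a,0\}$. The indicator of a statement $E$ is $\mathbf 1[E]$.

A pattern $A\in\{0,*\}^{d\times d}$ has a digraph on the set $V$ of states, with an edge $u\to v$ when $A_{vu}=*$. It is a *tree* if forgetting loops, directions and multiplicities leaves a tree. A tree is *oriented* if no two distinct vertices are joined in both directions, and *bidirectional* if all neighbours are.

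A *realization* $\bar A$ assigns real weights to the stars and defines the system $x(t+1)=\bar Ax(t)$. Zero weights are allowed, which changes no generic rank. Fix $2\le\ell\le d$, the case $\ell=1$ being trivial, and put
$$T=\ell-1 .$$
The space of states *hidden* from a sensor set $J\subset V$ is
$$\mathcal N(\bar A,J)=\{\xi\in\mathbb R^V:(\bar A^t\xi)_v=0\text{ for all }v\in J,\ 0\le t\le T\}.$$
We call $J$ *feasible* if this space is zero for some realization, and hence for almost all. Equivalently, the structural observability index is at most $\ell$. Our problem, denoted $(\mathcal P_1')$ in [DBC17], is
$$\text{minimize }|J|\quad\text{subject to } J\subset V\text{ being feasible}.\tag{$\mathcal P$}$$

For $U\subset V$, "feasible for $U$" refers to the subsystem induced on $U$, with the same $\ell$. The least size of such a set is $\mathrm{opt}(U)$, and $\mathrm{opt}=\mathrm{opt}(V)$.

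We use Lin's theorem only for a single sensor. In that case the index of an observable system equals its dimension.

**Theorem 3.1** [Lin74]. *The set $\{h\}$ is feasible for $U\ni h$ if and only if $|U|\le\ell$, every vertex of $U$ has a directed path in $U$ to $h$, and the columns indexed by $U\setminus\{h\}$ of the pattern induced on $U$ are generically independent.*

The last condition always holds in a self-damped system.

### 3.1. Cutting and counting

The next two lemmas hold for all digraphs.

**Lemma 3.2.**

*(a) If $U_1,U_2$ are disjoint and $J_i$ is feasible for $U_i$, then $J_1\cup J_2$ is feasible for $U_1\cup U_2$.*

*(b) Let $J$ be feasible for $U$ and let $u\in U'\subset U$. If no vertex of $U'\setminus\{u\}$ has a neighbour in $U\setminus U'$, then $(J\cap U')\cup\{u\}$ is feasible for $U'$.*

*Proof.* For (a), give weight zero to the edges between $U_1$ and $U_2$.

For (b), take a realization on $U$ with no nonzero state hidden from $J$, and restrict it to $U'$. A trajectory on $U'$ hidden from $(J\cap U')\cup\{u\}$ has $x_u(t)=0$ for $t\le T$. Its extension by zero is therefore a trajectory on $U$ up to time $T$. This extension is hidden from $J$, so it is zero. ∎

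Let $\operatorname{dist}(X,y)$ be the length of a shortest directed path from a set $X$ to a vertex $y$.

**Lemma 3.3.** *Let $J$ be feasible, and let $Y\subset V$ meet every directed path from $X\subset V$ to $J$. Then*
$$|X|\le\sum_{y\in Y}\big(T-\operatorname{dist}(X,y)+\mathbf 1[y\in J]\big)^+ .$$

*Proof.* Fix any realization and consider initial states supported on $X$. For each $y\in Y$, require $x_y(t)=0$ for $t\le T-1$, and also for $t=T$ if $y\in J$. The requirements with $t<\operatorname{dist}(X,y)$ hold automatically, and the right-hand side counts the others. If the inequality fails, some nonzero state meets them all.

Let $W$ be the set of vertices that have a directed path to $J$ avoiding $Y$. Then $W\cap X=\emptyset$, and all in-neighbours of $W$ lie in $W\cup Y$. By induction on $t$, the trajectory vanishes on $W$ for $t\le T$. Since $J\subset W\cup Y$, the state is hidden. This contradicts feasibility. ∎

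*Remark 3.4.* In a tree directed towards a root, take $Y=\{y\}$ for a sensor $y$, and let $X$ consist of the vertices whose first sensor downstream is $y$. The lemma gives $|X|\le\ell$. Thus the partition model of [DBC17] is exact for the self-damped trees treated there.

### 3.2. Branches that share a sensor

Let $U$ induce a tree, and fix a vertex $h\in U$, the *hub*. The components $U_1,\dots,U_b$ of $U\setminus\{h\}$ are the *branches*. The neighbour $g_j\in U_j$ of $h$ is the *gate* of $U_j$.

For a realization $\bar A_j$ on $U_j$, the *leak* of a state $\xi\in\mathbb R^{U_j}$ is
$$\lambda_j(\xi)=\big((\bar A_j^t\xi)_{g_j}\big)_{t=0}^{T-1}\in\mathbb R^T$$
if $g_j\to h$ is an edge, and zero otherwise. The *load* of a set $J_j\subset U_j$ is the function
$$f_j(\tau)=\min_{\bar A_j}\ \dim\{\xi\in\mathcal N(\bar A_j,J_j):\text{the first }T-\tau\text{ entries of }\lambda_j(\xi)\text{ vanish}\},\qquad 0\le\tau\le T.$$
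It counts the dimensions that must be recovered from the last $\tau$ samples at the hub. A generic realization attains all these minima at once. The load is identically zero exactly when $J_j$ is feasible for $U_j$.

The *order* of a nonzero vector $(y_0,\dots,y_{T-1})$ is the index of its first nonzero entry. Suppose that $f_j(0)=0$ and $\bar A_j$ is generic. Then $\lambda_j$ is injective on the hidden space, and the image has a basis with distinct orders. The set $R_j$ of these orders is the set of all orders occurring in the image. It is determined by
$$|\{r\in R_j:r\ge T-\tau\}|=f_j(\tau).\tag{3.1}$$

**Theorem 3.5.** *Let $U$ induce a self-damped tree. The set $\{h\}\cup J_1\cup\dots\cup J_b$ is feasible for $U$ if and only if*
$$\sum_{j=1}^b f_j(\tau)\le\tau\qquad(0\le\tau\le T).\tag{3.2}$$

*Proof.* Let $a_j$ be the weight of $g_j\to h$. While $x_h$ vanishes, the branches evolve independently and $x_h(t+1)=\sum_ja_jx_{g_j}(t)$. Hence a state $(\xi_h,\xi_1,\dots,\xi_b)$ is hidden exactly when
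$$\xi_h=0,\qquad \xi_j\in\mathcal N(\bar A_j,J_j)\ \text{ for all }j,\qquad\sum_ja_j\lambda_j(\xi_j)=0.\tag{3.3}$$

*Necessity.* Restrict each $\xi_j$ to the subspace in the definition of $f_j(\tau)$. The last equation of (3.3) then imposes at most $\tau$ conditions. If (3.2) fails, every realization has a nonzero hidden state.

*Sufficiency.* Take generic $\bar A_j$, and put $a_j=1$ wherever the edge exists. The case $\tau=0$ of (3.2) gives $f_j(0)=0$, so the sets $R_j$ are defined. By (3.3), it suffices to make the bases of the $b$ leak spaces jointly independent.

Replace $\bar A_j$ by $\alpha\bar A_j+\beta_jI$ with $\alpha\ne0$. This is again a realization, because all self-loops are present. It has the same hidden space, and a leak $y$ becomes
$$\Big(\sum_{i\le t}\binom ti\alpha^i\beta_j^{t-i}y_i\Big)_{t=0}^{T-1}.$$
For a basis vector $y$ of order $r$, divide by $\alpha^ry_r$ and let $\alpha\to0$. The limit is
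$$v_{j,r}=\Big(\binom tr\beta_j^{t-r}\Big)_{t=0}^{T-1},$$
with zero entries for $t<r$. Independence is an open condition. It therefore suffices to show that the vectors $v_{j,r}$, for $j\in[b]$ and $r\in R_j$, are independent for some $\beta_1,\dots,\beta_b$.

Process $j=1,\dots,b$, and within each $j$ process the orders $r\in R_j$ increasingly. Give $r$ the least unused position in $\{r,\dots,T-1\}$. Suppose that no such position exists, and let $t\le r$ be least such that $t,\dots,T-1$ are all used. These positions were all given to orders at least $t$. Together with $r$, this makes $T-t+1$ orders at least $t$, contrary to (3.1) and (3.2). So the procedure succeeds. Let $Z_j$ be the set of positions given to $R_j$.

Consider the determinant of the vectors $v_{j,r}$ restricted to $Z=\bigcup_jZ_j$. Its Laplace expansion is
$$\sum_{(Z_1',\dots,Z_b')}\pm\prod_j\beta_j^{\,\Sigma Z_j'-\Sigma R_j}\det\Big[\binom tr\Big]_{t\in Z_j',\,r\in R_j}.$$
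Here the sum runs over ordered partitions of $Z$ with $|Z_j'|=|R_j|$, and $\Sigma$ denotes the sum of the elements of a set.

By [GV85, Corollary 2], the binomial determinant is nonzero if and only if $Z_j'$ *dominates* $R_j$: for every $i$, the $i$th smallest element of $Z'_j$ is at least the $i$th smallest element of $R_j$. By construction, $Z_j$ is the componentwise smallest set that dominates $R_j$ and avoids $Z_1,\dots,Z_{j-1}$. In particular it is the only such set of minimum sum. The lexicographically least exponent vector in the expansion thus comes from $(Z_1,\dots,Z_b)$ alone. Hence the determinant is a nonzero polynomial in $\beta_1,\dots,\beta_b$. ∎

*Remark 3.6 (computation).* Feasibility for subsets of $V$, and the values of all loads, are determined by the generic ranks of at most $4^dd^2$ matrices. Their minors have degree at most $d^2$ in the weights. Draw all weights independently and uniformly from $[8^dd^4]$. By the Schwartz–Zippel lemma [Sch80], with probability at least $1-2^{-d}$ this one realization attains all these ranks. Each can then be computed in polynomial time. This is the only use of randomness below.

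## 4. Hardness on trees

**Theorem 4.1.** *Given $A$, $\ell$ and a budget, deciding whether $\mathrm{opt}$ is within the budget is NP-complete for self-damped oriented trees. The same holds for self-damped bidirectional trees.*

*Proof.* A feasible set has a witnessing realization with weights in $[d^2+1]$, by the degree bound in Remark 3.6. So the problem is in NP.

We reduce from Independent Set [GJ79]. Let $H$ be a graph with vertex set $[n]$ and edges $e_1,\dots,e_m$, where $m\ge2$. Let $k$ be the required size, with $2\le k\le n$. Put $T=mk+k+2$ and $\ell=T+1$.

*Construction.* A *leg with deadline* $\sigma\in[mk+1]$ consists of:

- a directed path $p_0\to p_1\to\dots\to p_T$, in which $p_{T-1-\sigma}$ is the *tap* and $c=p_T$ is the *centre*;
- $T$ disjoint *arms* $z_{T-1}\to\dots\to z_1\to y$, with an edge from $c$ to the *head* $y$ of each arm.

Take a hub $h$ and gates $g_0,\dots,g_n$, each with an edge to $h$. A leg is attached to a gate by an edge from its tap to that gate. To $g_0$ attach one leg with deadline $1$. To each $g_v$ with $v\in[n]$ attach $m$ legs, with deadlines
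$$\sigma(v,i)=\begin{cases}(i-1)k+2,&v\in e_i,\\ ik+1,&v\notin e_i,\end{cases}\qquad i\in[m].$$
The deadlines within a branch are distinct.

Adding all self-loops gives an oriented tree $G^{\to}$ of polynomial size. Adding the reverse of each edge gives a bidirectional tree $G^{\leftrightarrow}$. Let $Q=(nm+1)T$ be the number of arms. The budget is $Q+1+n-k$.

A set feasible in $G^\to$ is feasible in $G^\leftrightarrow$. The following two implications therefore prove both assertions.

*An independent set $I$ of size $k$ gives a feasible set in $G^\to$ within the budget.* Place sensors at $h$, at all heads, and at $g_v$ for $v\in[n]\setminus I$.

To bound the loads, use the following realization of a branch. All edges between distinct vertices have weight $1$. The loops at $z_1,\dots,z_{T-1}$ in the $a$th arm of each leg have weight $a$. All other loops have weight $0$.

Consider a trajectory of the branch that is hidden from the heads. In each arm, $x_c(t)=-x_{z_1}(t)$ for $t\le T-1$. In the $a$th arm, the sequence $x_{z_1}$ satisfies the recurrence with characteristic polynomial $(s-a)^{T-1}$. Thus
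$$\sum_{t=0}^{T-1}\binom{T-1}{t}(-a)^{T-1-t}x_c(t)=0\qquad(a\in[T]).$$
This Vandermonde system forces $x_c(t)=0$ for $t\le T-1$. Consequently the initial state vanishes on $p_1,\dots,p_T$. It also vanishes on the arms, since each $x_{z_1}$ is zero at these times.

Only the initial values at the gate and at the vertices $p_0$ remain. They appear at the gate at distinct times: time $0$ for the gate itself, and time $T-\sigma$ for a leg with deadline $\sigma$. So a branch with a sensor at its gate has load zero. Every other branch has
$$f(\tau)\le\mathbf 1[\tau=T]+\#\{\text{its legs with deadline}\le\tau\}.$$

Sum this bound over the branches indexed by $I\cup\{0\}$. The sum is $0$ at $\tau=0$, and $ik+1$ at $\tau=ik+1$ for $0\le i\le m$. For $(i-1)k+2\le\tau\le ik$ it is at most $(i-1)k+2$, because $I$ contains at most one end of $e_i$. It is $mk+1$ for $mk+1<\tau<T$, and $mk+k+2=T$ at $\tau=T$. By Theorem 3.5 the placement is feasible.

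*A feasible set $J$ in $G^\leftrightarrow$ within the budget gives an independent set of size $k$.* The far end $z_{T-1}$ of an arm is at distance $T$ from its centre $c$. Apply Lemma 3.3 with $Y=\{c\}$, taking for $X$ the far ends of the sensor-free arms of that leg. It shows that at most one arm is sensor-free, and that $c\in J$ if there is one. So each leg has at least $T$ sensors on its centre and arms.

Call a branch *plain* if its number of sensors is exactly $T$ times its number of legs. In a plain branch all sensors lie on centres and arms, and every leg with $c\in J$ has a sensor-free arm. We claim that
$$\#\{\text{legs of plain branches with deadline}\le\tau\}\le\tau-1+\mathbf 1[h\in J]\qquad(\tau\in[mk+1]).\tag{4.1}$$

Let $Y$ consist of $h$ and the centres of the plain branches. Form $X$ by taking, from each leg of a plain branch,

- the vertices $p_0,\dots,p_{\tau-\sigma}$, if its deadline $\sigma$ is at most $\tau$;
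- the far end of its sensor-free arm, if its centre is in $J$.

The leg contributes $(\tau-\sigma)^++\mathbf 1[\sigma\le\tau]+\mathbf 1[c\in J]$ vertices to $X$. Every path from $X$ to $J$ meets $Y$.

No chosen vertex $p_j$ lies beyond its tap, because $\tau\le T-1$. Its distance from $h$ is $T+1-\sigma-j\ge T+1-\tau$. Taps are at distance $2$ from $h$, so $p_j$ is at distance at least $T-1-\tau$ from every tap. To reach the centre of a leg with deadline $\sigma'$, a path from $p_j$ must pass through the tap of that leg and then take $\sigma'+1$ further steps. The chosen far ends are at distance at least $T$ from all of $Y$. Hence
$$\operatorname{dist}(X,h)\ge T+1-\tau,\qquad \operatorname{dist}(X,c)\ge T-(\tau-\sigma')^+ .$$
In Lemma 3.3, the term of $h$ is thus at most $\tau-1+\mathbf 1[h\in J]$. The term of the centre $c$ is at most $(\tau-\sigma')^++\mathbf 1[c\in J]$. Cancelling common terms gives (4.1).

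Let $P\subset[n]$ index the plain branches other than branch $0$, and put
$$\eta=\mathbf 1[h\in J]+\mathbf 1[\text{branch }0\text{ is not plain}].$$
Since $|J|\ge Q+\eta+n-|P|$, the budget gives $|P|\ge k-1+\eta$. Inequality (4.1) becomes
$$\#\{(v,i)\in P\times[m]:\sigma(v,i)\le\tau\}\le\tau-2+\eta.\tag{4.2}$$
Taking $\tau=1$ gives $\eta\ge1$. If $\eta=2$, taking $\tau=mk+1$ gives $m(k+1)\le mk+1$, which is false. So $\eta=1$ and $|P|\ge k$. If $P$ contained both ends of $e_i$, the left side of (4.2) at $\tau=(i-1)k+2$ would be at least $\tau$. Hence $P$ is independent. ∎

Self-loops allow information to wait for a free sample. In an oriented tree without them, information arrives at a fixed time, and even approximation becomes hard.

**Theorem 4.2.** *With $\ell$ in the input, $(\mathcal P)$ is APX-hard on oriented trees without self-loops.*

*Proof.* Minimum Vertex Cover is APX-hard on cubic graphs [AK00]. Let $H$ be cubic, with $n$ vertices, edges $e_1,\dots,e_m$ and cover number $\operatorname{vc}(H)$. Put $\ell=m+3$.

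Take a hub $h$. For each vertex $v$ of $H$, build a branch consisting of:

- a gate $g_v$ with an edge to $h$;
- a directed path with $\ell-1$ edges leaving $g_v$, the *drain*;
- for each $e_i\ni v$, a path $p_0^{v,i}\to\dots\to p_\ell^{v,i}$ and an edge $p_i^{v,i}\to g_v$.

There are $4n+1$ sinks, including $h$, and every feasible set contains them.

Sensors at the sinks determine all initial values except the values $\xi_{v,i}$ at the vertices $p_0^{v,i}$. Suppose that the other initial values vanish and all weights are $1$. For $e_i=uv$ we then have
$$x_{g_v}(i+1)=\xi_{v,i},\qquad x_h(i+2)=\xi_{u,i}+\xi_{v,i}.$$
Since $i+2\le\ell-1$, the sinks together with the gates of a vertex cover form a feasible set.

Conversely, let $e_i=uv$, and suppose that the branches of $u$ and $v$ carry sensors only at their sinks. In any realization, a state supported on $\{p_0^{u,i},p_0^{v,i}\}$ affects only one measurement before time $\ell$, namely $x_h(i+2)$. So some nonzero such state is hidden. Therefore, for any feasible $J$, the branches that have a sensor at a non-sink form a vertex cover of size at most $|J|-4n-1$.

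It follows that $\mathrm{opt}=4n+1+\operatorname{vc}(H)$. As $\operatorname{vc}(H)\ge n/2$, we have $\mathrm{opt}\le10\operatorname{vc}(H)$. A $(1+\varepsilon)$-approximate placement thus yields a $(1+10\varepsilon)$-approximate cover. ∎

## 5. Approximation on trees

**Theorem 5.1.** *Fix $0<\varepsilon\le1$. There are randomized algorithms, running in time polynomial in $d$, that take a tree and any $\ell\le d$ and return, with probability at least $1-2^{-d}$, a feasible set for $(\mathcal P)$ of size at most*

*(a) $(1+\varepsilon)\,\mathrm{opt}$, if the tree is self-damped;*

*(b) $(2+\varepsilon)\,\mathrm{opt}$, for any pattern of self-loops.*

From now on we assume that the random choice in Remark 3.6 has succeeded. The algorithm cuts the tree into pieces, each consisting of a hub and branches that need boundedly many sensors. A piece may have arbitrarily many branches. The main difficulty is to decide which of them should rely on the hub.

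### 5.1. A scheduling problem

A *job* has a positive integer size and a deadline in $\{0,\dots,T\}$. A family of jobs is *schedulable* if, for each $\tau$, the jobs with deadline at most $\tau$ have total size at most $\tau$.

In the setting of §3.2, suppose that $f_j(0)=0$. Split $R_j$ into maximal runs of consecutive integers. To a run $\{r,\dots,r+w-1\}$ associate a job of size $w$ and deadline $T-r$. We call these the jobs of $J_j$. The next lemma shows that few sensors produce few jobs, however large the branch is.

**Lemma 5.2.** *Suppose that $f_j(0)=0$ for all $j$.*

*(a) Condition (3.2) holds if and only if the jobs of $J_1,\dots,J_b$ together are schedulable.*

*(b) The set $J_j$ has at most $|J_j|+1$ jobs. If $J_j=\emptyset$, it has one job, of size $|U_j|$ and deadline $T$.*

*Proof.* (a) By Hall's theorem and (3.1), condition (3.2) says that the orders in $R_1,\dots,R_b$ can be given distinct slots in $[T]$, with order $r$ receiving a slot at most $T-r$. Similarly, schedulability says that the jobs can be given disjoint sets of slots, with a job of size $w$ receiving $w$ slots no later than its deadline. The first statement clearly implies the second. For the converse, among $w$ distinct slots that are at most $T-r$, the $(i+1)$st largest is at most $T-(r+i)$.

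(b) We show that at most $|J_j|$ runs start at a positive integer. Both claims follow, since $|R_j|=|U_j|$ when $J_j=\emptyset$.

Suppose otherwise. Take a generic $\bar A_j$ and $|J_j|+1$ hidden states whose leaks have as orders distinct positive starting points of runs. Some nontrivial combination $\xi$ of them satisfies the $|J_j|$ equations $(\bar A_j^{\ell}\xi)_v=0$, $v\in J_j$. The order $r$ of $\lambda_j(\xi)$ is one of the chosen starting points. Now $\bar A_j\xi$ is also hidden, and its leak has order $r-1$. So $r-1\in R_j$, a contradiction. ∎

In the *selection problem* we are given *items*, each with an explicit list of *options*. An option is a nonempty family of at most $K$ jobs. A *valid selection* chooses at most one option per item, so that the chosen jobs are schedulable. The aim is to choose as many options as possible.

**Lemma 5.3.** *Fix $K$ and $0<\delta<1$, and let $k^*$ be the optimum of the selection problem. A valid selection of size at least $(1-\delta)k^*$ can be found in time polynomial in $T$ and the input length.*

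*Proof.* Delete the options containing a job with deadline $0$. Partition $[T]$ into $q=O_\delta(\log 2T)$ intervals $[a_i,b_i]$ with $b_i\le(1+\delta/2)a_i$. We run two algorithms and return the better result.

*Case 1: $k^*\ge2q/\delta$.* Let $w_o(\tau)$ be the total size of the jobs of option $o$ with deadline at most $\tau$. Maximize $\sum_ox_o$ over nonnegative $x,y$ subject to
$$y_j+\sum_{o\text{ of item }j}x_o=1\quad\text{for each item }j,\qquad\sum_ow_o(b_i)\,x_o\le a_i\quad(i\in[q]).$$
Scaling an optimal selection by $1/(1+\delta/2)$ shows that the value is at least $(1-\delta/2)k^*$.

In a basic optimal solution, the number of positive variables is at most the number of items plus $q$. Every item has a positive variable, so at most $q$ items have more than one. Discard those items. The remaining variables are integral. They define a valid selection, since for $\tau\in[a_i,b_i]$ the chosen jobs due by $\tau$ have total size at most $a_i\le\tau$. Its size is at least $(1-\delta/2)k^*-q\ge(1-\delta)k^*$.

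*Case 2: $0<k^*<2q/\delta$.* Put $N_0=\lceil2Kq/\delta\rceil=O(\log2T)$ and $B=\lceil K/\delta\rceil$. A *template* is a sequence of at most $BN_0$ nonnegative integers, viewed as the lengths of consecutive bins starting at time $0$. A job *fits* a bin if the bin is at least as long as the job and ends by its deadline. Any selection whose jobs fit distinct bins is valid.

For a given template, a largest such selection is found by dynamic programming. Process the items in turn, and record the best count for each set of occupied bins. There are at most $2^{BN_0}=(2T)^{O(1)}$ such sets. It remains to construct polynomially many templates, one of which accommodates $(1-\delta)k^*$ options.

An optimal selection has $N\le Kk^*\le N_0$ jobs. Run them consecutively in order of deadline, so that each finishes on time. Cut this sequence into $\gamma=\lceil N/B\rceil$ groups of $B$ jobs, the last possibly shorter. Let $M_i$ be the largest size in group $i$. For each $i<\gamma$, discard an item that owns a largest job of group $i$. At most $N/B\le\delta k^*$ items are lost.

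Define
$$e_0=0,\qquad e_i=\max\{e_{i-1}-1,\lfloor\log_2M_i\rfloor\},\qquad u_i=\Big\lceil\frac{2^{e_{i-1}}}{2B}\Big\rceil\qquad(i\in[\gamma]).$$
Then $0\le e_i\le\log_2T$ and $M_i<2^{e_i+1}$. By induction, $2^{e_i}\le\sum_{a=1}^i2^{a-i}M_a$ for $i\ge1$. Summing gives
$$\sum_{a=1}^i2^{e_a}\le2\sum_{a=1}^iM_a.\tag{5.1}$$

Round the size of each surviving job of group $i$ up to a multiple of $u_i$. Group $1$ does not grow, since $u_1=1$. Group $i\ge2$ grows by at most $B(u_i-1)\le2^{e_{i-1}}/2$. By (5.1), groups $1,\dots,i$ together grow by at most $M_1+\dots+M_{i-1}$. At least this much was discarded before group $i$. So the rounded jobs, run consecutively, still finish on time. Their sizes form a template that accommodates the surviving options. Pad each group to exactly $B$ bins with bins of length zero.

Finally we count these templates. Put $s_i=e_i-e_{i-1}+1\ge0$. Then
$$\sum_{i=1}^{\gamma}s_i=e_\gamma+\gamma\le\Lambda:=\lfloor\log_2T\rfloor+N_0 .$$
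There are at most $2^{\Lambda+N_0+1}$ choices of $(\gamma;s_1,\dots,s_\gamma)$, and each determines the $u_i$. Every bin of group $i$ has length $\nu u_i$ for an integer $0\le\nu\le2B\,2^{s_i}$. Hence it suffices to enumerate at most
$$2^{\Lambda+N_0+1}(3B)^{BN_0}\,2^{B\Lambda}=(2T)^{O(1)}$$
templates. ∎

### 5.2. The algorithm

**Lemma 5.4.** *Fix $K$ and $0<\delta<1$. Let $U$ induce a tree with hub $h$, all of whose branches satisfy $\mathrm{opt}(U_j)\le K$. In polynomial time one can find a feasible set for $U$ of size at most*

*(a) $(1+\delta)(\mathrm{opt}(U)+1)$, if the tree is self-damped;*

*(b) $2(\mathrm{opt}(U)+1)$, in general.*

*Proof.* Compute $o_j=\mathrm{opt}(U_j)$, and an optimal set for each branch, by enumeration. Let $J^*$ be a smallest feasible set for $U$ that contains $h$. Then $|J^*|\le\mathrm{opt}(U)+1$, and Lemma 3.2(b) gives
$$|J^*\cap U_j|\ge o_j-1.\tag{5.2}$$

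(a) Make each branch an item. Its options are the sets $J_j\subset U_j$ of size $o_j-1$ with $f_j(0)=0$, each represented by its jobs. There are at most $d^K$ options per item. An option has at most $K$ jobs by Lemma 5.2(b). It has at least one, since it is not feasible for $U_j$.

Complete a valid selection of $k$ options by adding $h$ and optimal sets for the other branches, which have load zero. By Lemma 5.2(a) and Theorem 3.5, the result is feasible. Its size is $1+\sum_jo_j-k$.

Conversely, let $P$ be the set of branches with equality in (5.2). By the same two results, the sets $J^*\cap U_j$ with $j\in P$ form a valid selection. Moreover,
$$|J^*|\ge1+\sum_jo_j-|P|.$$
Split $P$ into $P_0$, where $o_j=1$, and $P_1$, where $o_j\ge2$. Each branch in $P_1$ contains a sensor of $J^*$, so $|P_1|\le|J^*|$. No such bound holds for $P_0$, so we treat these branches exactly.

A branch with $o_j=1$ has at most one option, the empty set, whose single job has size $|U_j|$ and deadline $T$. If $z$ such options are selected, they may therefore be taken to be the $z$ smallest. Let $W_z$ be their total size. Provided $W_z\le T$, a selection from the branches with $o_j\ge2$ is valid together with them exactly when it is valid after each of its deadlines $\tau$ is replaced by $\min\{\tau,T-W_z\}$.

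For each such $z$, apply Lemma 5.3 to this modified instance, and keep the best combined selection. The choice $z=|P_0|$ yields at least $|P|-\delta|P_1|$ options. The resulting feasible set has size at most $|J^*|+\delta|P_1|\le(1+\delta)|J^*|$.

(b) Call a family of branches *free* if $\{h\}$ is feasible for the union of these branches and $h$. By Lemma 3.2(b), subfamilies of free families are free, and every member of a free family has $o_j=1$. By the same lemma, the family $P^*$ of branches disjoint from $J^*$ is free.

By Theorem 3.1, a family is free exactly when each member is free by itself, the total size is at most $T$, and at most one member has a generically singular state matrix. To see the last condition, note that the columns in Theorem 3.1 form a block diagonal matrix with one additional row. Generic singularity is tested by bipartite matching. A largest free family $P$ is thus found by trying each choice of the singular member, or none, and adding the other eligible branches in order of size.

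Take $h$ together with optimal sets for the branches outside $P$. This is feasible by Lemma 3.2(a). By (5.2), its size is
$$1+\sum_jo_j-|P|\le1+\sum_{j\notin P^*}o_j\le1+\sum_{j\notin P^*}\big(|J^*\cap U_j|+1\big)\le2|J^*|.\qquad∎$$

**Algorithm 1.** Set $K=1+\lceil9/\varepsilon\rceil$ and $\delta=\varepsilon/3$. Root the underlying undirected tree anywhere. For a vertex $v$ of the remaining tree, let $D_v$ consist of $v$ and its remaining descendants.

1. While the remaining tree needs more than $K$ sensors:
   - descend from the root to a vertex $h$ such that $\mathrm{opt}(D_h)>K$ and $\mathrm{opt}(D_v)\le K$ for every child $v$ of $h$;
   - place sensors in $D_h$ by Lemma 5.4, and delete $D_h$.
2. Solve the remaining tree by enumeration, and return all the sensors placed.

*Proof of Theorem 5.1.* Each test of the form $\mathrm{opt}(D_v)\le K$ examines $O(d^K)$ sets, so the running time is polynomial. The output is feasible by Lemma 3.2(a).

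Let $D^1,\dots,D^p$ be the deleted pieces, and let $D^0$ be the possibly empty remainder. Each deletion cuts the underlying tree at no more than one edge. Applying Lemma 3.2(b) to both sides of each cut gives
$$\sum_{i=0}^p\mathrm{opt}(D^i)\le\mathrm{opt}+2p.$$
The left side is at least $p(K+1)$, so $p\le\mathrm{opt}/(K-1)\le\varepsilon\,\mathrm{opt}/9$.

Put $\rho=1+\delta$ in case (a) and $\rho=2$ in case (b). By Lemma 5.4, the output has size at most
$$\rho\,(\mathrm{opt}+3p)\le\rho\,(1+\varepsilon/3)\,\mathrm{opt}.$$
This gives both bounds. ∎

### 5.3. The cost of partitioning

Let $\varphi$ be the least number of parts in a partition of $V$ into sets of size at most $\ell$, each spanned by a tree directed towards one of its vertices. This is the optimum predicted by the cactus criterion for self-damped systems. On bidirectional trees it is computed in linear time by [KM77].

**Theorem 5.5.** *Every self-damped tree satisfies $\mathrm{opt}\le\varphi\le2\,\mathrm{opt}-1$. For each $r\ge2$ there is a self-damped bidirectional tree which, with $\ell=2r-1$, has $\mathrm{opt}=r$ and $\varphi=2r-1$.*

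*Proof.* The first inequality follows from Theorem 3.1 and Lemma 3.2(a).

Let $J$ be optimal. Give every vertex one unit of supply and capacity $\ell$, and let $J$ be the set of sinks. A cut consists of a vertex set $Y$ and the supplies outside a set $X$, where $Y$ meets every path from $X$ to $J$. Its capacity is $\ell|Y|+d-|X|$, which is at least $d$ by Lemma 3.3. So all the supply can be routed. We may assume that no flow leaves a sensor, uses a loop, or crosses an edge of the tree in both directions.

At most $d-1$ edges then carry flow, and each of the $d-|J|$ other vertices has an outgoing edge that does. Hence at most $|J|-1$ vertices have two or more such edges. Declare these vertices and the sensors to be roots. Assign each remaining vertex to the first root reached along the flow. All the supply of a part passes through its root, so each part has at most $\ell$ vertices. Thus $\varphi\le2|J|-1$.

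The extremal trees are constructed next. ∎

### 5.4. Illustrative example

Let $r\ge2$ and $\ell=2r-1$, so that $T=2r-2$. Take a path $v_1,\dots,v_{2r-1}$ and attach $r-1$ leaves to each of its vertices. Make this tree bidirectional and self-damped. It has $r\ell$ vertices, so $\mathrm{opt}\ge r$.

Consider a part of a partition that contains $a\ge2$ path vertices. It must omit at least $ar-\ell\ge a-1$ of their leaves, and each omitted leaf is a part by itself. Hence $\varphi\ge2r-1$.

We show that the $r$ sensors $v_1,v_3,\dots,v_{2r-1}$ are feasible. Give weight $1$ to the edges from the leaves to the path, and to the edges from each $v_{2j}$ to its two neighbours on the path. Give weight $0$ to the other edges between distinct vertices. The loop weights will be distinct. Write $\pi(a)=(1,a,\dots,a^{T-1})$.

Consider times $0,\dots,T-1$. The signal $u_j$ of $v_{2j}$ lies in the span $E_j$ of the $r$ vectors $\pi(a)$ given by the loop weights of $v_{2j}$ and its leaves. The total signal $w_j$ of the leaves of $v_{2j-1}$ lies in the span $W_j$ of the $r-1$ vectors given by their loop weights. Since $r\le T$, each signal determines the initial values that produce it. A hidden state vanishes at the sensors and satisfies
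$$u_{j-1}+w_j+u_j=0\quad(j\in[r]),\qquad u_0=u_r=0.$$

Put $L_0=0$ and $L_j=E_j\cap(L_{j-1}+W_j)$ for $1\le j<r$. Then $u_j\in L_j$. A proper subspace of $\mathbb R^T$ contains only finitely many vectors $\pi(a)$. So we can choose the loop weights in the order $W_1,E_1,W_2,\dots,W_r$ such that
$$L_{j-1}\cap W_j=0\quad(j\le r),\qquad L_{j-1}+W_j+E_j=\mathbb R^T\quad(j<r).$$
Indeed, these conditions give $\dim L_j=j$ inductively, and $(j-1)+(r-1)\le T$ leaves room for $W_j$.

Starting from $u_r=0$ and working backwards, the equations now force every $u_j$ and $w_j$ to vanish. Thus $\mathrm{opt}=r$ and $\varphi=2r-1$. For $r=2$ this is a comb with six states, which two sensors observe in three steps although every partition needs three parts.

## 6. Concluding remarks

When $\ell$ is part of the input and all states may be measured, sensor placement on trees has three levels of difficulty.

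- Self-damped trees directed towards a root are solvable in linear time [DBC17].
- Self-damped trees with arbitrary directions are NP-complete, and have a randomized approximation scheme.
- Trees with arbitrary directions and self-loop patterns are APX-hard, and have a randomized $(2+\varepsilon)$-approximation.

Transposing $A$ gives the same results for dedicated actuators and the structural controllability index. The hardness results also cover the version in [DBC17] where sensors are confined to a prescribed set. The algorithms do not, because they add a sensor wherever the tree is cut.

Whether that constrained version has an approximation scheme on self-damped trees is open. We also leave open the exact complexity on trees of bounded degree, the extension of Theorem 5.1(a) to bounded treewidth, and whether the exponent of the running time must depend on $\varepsilon$.
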